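# The Marriage Problem and the Number of Divorces

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the penalties for remaining single or for polygamy change, the optimal state of the marriage problem changes too, and existing pairs are dissolved. We count these divorces for $N$ men and $N$ women with independent exponential pair costs. Four routes to the same optimal monogamous state are compared: the men arrive one by one, bachelors are taxed out of existence, polygyny is phased out, or polygamy of both sexes is phased out. Up to terms of order $N$, the mean numbers of divorces are $\frac14$, $\frac18$, $\frac1{12}$ and $\frac1{16}$ times $N\ln N$. For the first two routes the term of order $N$ is also found. The proof rests on an exact description of each single step, valid for every $N$, in terms of a random forest.

## I. Introduction

Nieuwenhuizen [1] extended the random bipartite matching problem by letting people stay single, or take several partners, at a price. He remarked that a full account of society should also include the cost of breaking up families. This suggests a question about his own model. Suppose the prices rise slowly and society always follows the ground state. How many families are broken up on the way, and does it matter which irregularity is being abolished?

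One extra wedding can cause many divorces. A bachelor marries a married woman, her husband takes another man's wife, and so on. The last such chains hardly change the energy, but they are long.

Earlier work has mainly concerned the energy. The limit $\zeta(2)$ of Mézard and Parisi [2] was proved by Aldous [3]. Exact means at finite $N$ are due to Linusson and Wästlund and to Nair, Prabhakar and Sharma [4]. Free polygamy is the edge cover problem, whose mean cost Hessler and Wästlund obtained from an urn process [5]. Changes of partner have been counted for unweighted online matching, where $O(N\ln^2N)$ changes always suffice [6]. There one is free to choose the shortest chain, whereas here the costs dictate it. We know of no earlier count for the random weighted problem.

The closest work in method is Mordant's proof of the central limit theorem for the optimal cost [7]. From it we take the idea of using the dual variables and their tree of tight pairs as coordinates. This tree is also studied in Refs. [8,9]. We adapt the coordinates to the moment of a transition and to polygamy, and find that the resulting integral can be done exactly. We also use Pitman's way of growing forests [10] and Wilson's algorithm [11]. Treating a loop-erased walk as a birthday problem is familiar from Peres and Revelle [12].

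Section II defines the routes, gives a scaling argument and states the results. Section III derives the exact law of one step, and Section IV evaluates it for large $N$. Section V is a discussion. One estimate is proved in the Appendix.

## II. Scaling of the number of divorces

There are $N$ men and $N$ women. The pair costs $\ell_{ij}$ are independent and exponential with mean 1, which up to scale is the solvable case of Ref. [1]. A single man costs $A$ and a single woman $B$. Each extra wife costs $\mu_1$ and each extra husband $\mu_2$. We label four routes by $c=1,\dots,4$.

1. **Newcomers.** The men arrive one by one, in an order independent of the costs. Every man present must marry, and polygamy is forbidden. Let $g$ be the number of single women.
2. **Bachelors.** Here $\mu_1=\mu_2=\infty$ and $\theta=A+B$. Again $g$ is the number of single women.
3. **Polygyny.** Here $B=\mu_2=\infty$ and $\theta=A+\mu_1$. Now $g$ is the number of single men.
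4. **Polygamy.** Here $A=B=\infty$ and $\theta=\mu_1+\mu_2$. Now $g$ is the number of pairs minus $N$.

We call $g$ the number of defects. In routes 2–4 a set of pairs $\mathcal M$ has energy

$$\mathcal H=\sum_{(i,j)\in\mathcal M}\ell_{ij}+\theta g, \tag{1}$$

and $\theta$ rises from $0$ to $\infty$. All routes end in the optimal perfect matching, and we shall see that $g$ falls in unit steps. Let $D_g$ be the number of pairs dissolved in the step $g\to g-1$, with $D_g=0$ if the route starts with fewer than $g$ defects. The total is $\mathcal D=\sum_gD_g$.

The following heuristic explains the result and is not used in the proof. A chain of exchanges ends when it meets a loose end. In route 1 the loose ends are the $g$ single women. Route 2 adds the $g$ single men. In route 3 they are the $g$ single men and the roughly $2g$ marriages of bigamists, and in route 4 there are $2g$ such marriages for each sex. So there are about $cg$ loose ends, and $D_g$ should be of order $N/cg$. This growth stops at $g\sim\sqrt N$, where the chain begins to meet itself. Summing over $g$ gives a multiple of $(N\ln N)/c$.

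**Theorem 1.** *For independent exponential costs and $N\to\infty$, route $c$ has*

$$\mathbb E\,\mathcal D=\frac{N\ln N}{4c}+O(N). \tag{2}$$

*For routes 1 and 2, respectively,*

$$\mathbb E\,\mathcal D=\frac N4\left[\ln(6N)+\gamma_E-2\right]+o(N), \tag{3}$$

$$\mathbb E\,\mathcal D=\frac N8\left[\ln(24N)+\gamma_E+\frac{\pi^2}3-4-4I\right]+o(N), \tag{4}$$

*where $\gamma_E$ is Euler's constant and $I\approx0.16$ is the integral (19). For single steps, uniformly in $g$ and in integers $d\ge0$,*

$$\mathbb P(D_g\ge d)=\exp\left(-\frac{2cgd}N-\frac{2d^2}{3N}\right)+o(1)\qquad(1\le g\le N^{2/3}), \tag{5}$$

$$\mathbb E D_g=\frac N{2cg}+O\!\left(\sqrt{N/g}\right)\qquad(N^{2/3}\le g\le N). \tag{6}$$

## III. The exact distribution and random forests

### A. The forest

The forest has integer parameters $f\ge1$, $b\ge0$ and $1\le r\le n$, and a real parameter $0<\omega\le1$. Take $n$ independent uniform numbers in $(0,1)$, and let $x_*$ be the $r$-th smallest. Each vertex $v$ has a mass $m_v$ and a level $x_v$. The vertices are:

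- the *source* $0$, with mass $f$ and level 1;
- $b$ vertices with mass 1 and level 1;
- $n-r$ vertices with mass 1, whose levels are the numbers above $x_*$.

Put

$$a(y)=\sum_{x_v>y}m_v,\qquad \bar a=\sum_vm_v,\qquad \Theta=\int_{x_*}^1\frac{dy}{y\,a(y)}.$$

Each vertex $v$ independently draws $y_v$ uniformly from $(0,x_v)$. If $y_v<x_*$, it becomes a root with probability $\omega$. If it does not become a root, it points to a vertex $u$ with $x_u>y_v$, chosen with probability $m_u/a(y_v)$.

The *forest* is obtained by conditioning, at fixed levels, on the absence of cycles, loops included. The *depth* of a vertex is the number of arrows from it to its root.

**Lemma 1.** *Fix the levels and distinct vertices $v_0,\dots,v_d$, and put $x=x_{v_d}$. Impose the arrows $v_0\to\dots\to v_d$, and let $v_d$ and the vertices off this path draw as above. The probability of no cycle is $\omega x_*R$, where $R=1$ if $d=0$, and in general*

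$$1\le R\le\min\left\{\frac1x,\ 1+\frac{(f+d)\Theta}{x^2}\right\}. \tag{7}$$

*Proof.* Use the time $t=-\ln y$. Vertex $v$ is born at time $-\ln x_v$ and draws after an exponential waiting time. The imposed arrows are present from the start. Until a cycle forms, the arrows form trees, each headed by a vertex that has not yet drawn.

Consider first the times before $-\ln x_*$. A head that has been born closes a cycle at a rate equal to the born mass of its tree divided by $a$. An unborn head other than $v_d$ is isolated. Let $W_t$ be the born mass of the tree of $v_d$, and let $s=-\ln x$. The total rate of closing a cycle is then $1-W_t/a$ before time $s$, and exactly 1 afterwards. So the probability of reaching time $-\ln x_*$ without a cycle is $x_*R$, with

$$R=\tilde{\mathbb E}\,e^Y,\qquad Y=\int_0^s\frac{W_t}{a}\,dt\in[0,s].$$

Here $\tilde{\mathbb E}$ refers to the process in which draws that close a cycle are ignored. If $d=0$, then $Y=0$.

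In that process every other born tree joins the tree of $v_d$ at rate $W_t/a$, so the drift of $W_t$ is at most $W_t$. Births on the path add at most $f+d$ in total. Hence $\tilde{\mathbb E}W_t\le(f+d)e^t$ and $\tilde{\mathbb E}Y\le(f+d)\Theta/x$. Since $e^Y\le1/x$ and $e^Y\le1+Y/x$, eq. (7) follows.

After time $-\ln x_*$, each remaining head becomes a root with probability $\omega$, and otherwise picks a tree in proportion to its mass. For independent choices with a substochastic matrix $P$, inclusion–exclusion over cycles gives $\det(1-P)$ as the probability of no cycle. Here $P$ has equal rows with sum $1-\omega$, so the determinant is $\omega$. ∎

For polygamy we also need a birthday experiment. Throw balls independently into $N$ boxes, and call it a collision when a ball lands in an occupied box. Let ball number $T$ make the $g$-th collision, and let $F$ be the number of balls that share a box at that moment. Let $(T',F')$ be an independent copy of $(T,F)$.

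**Theorem 2.** *For independent exponential costs and all $1\le g\le N$, the law of $D_g$ is given by the following table, with $D_g=0$ when $r>n$.*

| route | $f$ | $b$ | $n$ | $r$ | $\omega$ | $D_g$ |
|---|---|---|---|---|---|---|
| 1 | $1$ | $0$ | $N$ | $g$ | $1$ | depth of a uniform vertex |
| 2 | $g$ | $0$ | $N$ | $g$ | $1$ | depth of the source |
| 3 | $g$ | $0$ | $N$ | $T$ | $(T-g)/N$ | 1 + depth of the source |
| 4 | $F'$ | $T'-F'$ | $N+g-T'$ | $T$ | $(T-g)/N$ | 2 + depth of the source |

The proof occupies the next two subsections. We treat routes 2–4 together. In route 2 we allow $N_1\le N$ men, because this will yield route 1. Otherwise $N_1=N$.

### B. Ground states at a transition

Almost surely no nontrivial signed sum of costs vanishes, and we assume this. The ground state is then unique except at finitely many values of $\theta$. Fix such a value $\theta>0$, and let $\mathcal M$ and $\mathcal M'$ be the ground states just below and just above it. Both are optimal at $\theta$, and $\mathcal M'$ has fewer defects.

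Minimizing (1) is a bipartite flow problem. Its dual variables are *heights*, $h_i$ for men and $z_j$ for women. They satisfy $z_j-h_i\le\ell_{ij}$ and the following conditions.

| route | floor | ceiling |
|---|---|---|
| 2 | $h_i\ge0$, equality for single men | $z_j\le\theta$, equality for single women |
| 3 | $h_i\ge0$, equality for single men | $h_i\le\theta$, equality for polygamous men |
| 4 | $z_j\ge0$, equality for polygamous women | $h_i\le\theta$, equality for polygamous men |

A pair is *tight* if $z_j-h_i=\ell_{ij}$. By linear programming duality, a state is a ground state exactly when such heights make all its pairs tight. Heights that serve one ground state serve all of them, and we call these heights admissible. They are bounded above, and we take those with the largest sum.

Merge into one node $\Phi$ the persons for whom $\mathcal M$ or $\mathcal M'$ forces equality at the floor. Merge into a second node, the *top*, all persons whose ceiling condition holds with equality. Each merged node has one sex and one height. A cycle of tight pairs would therefore give a vanishing alternating sum of costs, so there is no such cycle.

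Everybody else has exactly one partner in each state. Hence $\mathcal M\triangle\mathcal M'$ is a single alternating path from $\Phi$ to the top. Only its two end persons change their number of partners, so $g$ falls by exactly one. In routes 2 and 3 the path starts with a bachelor $i_0$ who marries. In route 4 it starts with a polygamous woman who loses a husband $i_0$. Thus $\Phi$ consists of the single men, or the polygamous women, of $\mathcal M$. Going towards the top, the pairs of $\mathcal M'$ on the path lead from a man to a woman.

The tight pairs have the following property.

**(P)** They form a spanning tree, and in every tight pair outside $\mathcal M\cup\mathcal M'$ the man is the end nearer to the top.

Otherwise we could slightly raise a component that misses the top, or the branch cut off by an offending pair. Neither contains $\Phi$, so this would contradict maximality. Conversely, if (P) holds, induction down the tree shows that no admissible height can be larger. So exactly one admissible choice has property (P). Its nodes have distinct heights, since height differences are signed sums of costs.

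We now read off a forest. Let $S$ be $\Phi$ in routes 2 and 3, and the set of $\mathcal M$-husbands of $\Phi$ in route 4. Regard $S$ as the source, with $f=|S|$, and every other man outside the top as a vertex of mass 1. Let $j_v$ be the wife of vertex $v$ in $\mathcal M'$, where $j_0$ is the new wife of $i_0$.

Hang the tree from the top. By (P), each man outside $\Phi$ and the top hangs from his wife in $\mathcal M'$. So either $j_v$ is in the top, which happens only in route 2, or she hangs from a second man, her *suitor*. Call $v$ a root if $j_v$ or her suitor is in the top. Otherwise let $v$ point to the vertex containing the suitor. These arrows have no cycle.

Call the women outside $\Phi$ who are not among the $j_v$ *spare*. In route 2 they are single in $\mathcal M'$. In routes 3 and 4 they are the $\mathcal M'$-wives of the men in the top, each of whom has at least one.

To recover $\mathcal M$ from $\mathcal M'$, follow the arrows from the source. Give each $j_v$ on the way to her suitor, or leave her single if she is in the top. In route 4, also return $i_0$ to his wife in $\Phi$. The number of divorces is therefore the depth of the source plus 0, 1 or 2 in routes 2, 3 or 4.

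Conversely, take any such combinatorial data, with heights obeying the table. Let the listed pairs be tight, and let all other pairs have $\ell_{ij}>z_j-h_i$. Then the two states described are ground states at $\theta$, and (P) holds. Up to a null set, the cost matrices with a step $g\to g-1$ are thus parametrized, once each, by these data, the heights and the non-tight costs.

### C. The average over the costs

The height of $\Phi$ is zero, and the other heights, including $\theta$, are free. Since the tight pairs form a tree, the map from these heights to the tight costs has determinant $\pm1$. A tight pair requires $z_j>h_i$ and contributes the density $e^{-(z_j-h_i)}$. Any other pair contributes the probability $e^{-(z_j-h_i)_+}$. As all $z_j\ge0$, the product is

$$\prod_{i:\,h_i<0}e^{Nh_i}\prod_je^{-t(z_j)},\qquad t(z)=\int_0^z\#\{i:h_i<z'\}\,dz'. \tag{8}$$

Call a man *low* if $h_i\le0$. Let there be $f+b$ low men, so that $b=0$ except in route 4. Let $k$ men be in the top, let $r-1$ women be spare, and let $n-r$ men have heights in $(0,\theta)$. Give these last men the levels $x_v=e^{-t(h_v)}$, give the low men level 1, and put $x_*=e^{-t(\theta)}$. The total weight has four factors.

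*The men.* They can be divided into a low set, an ordered middle list and a top set in $N_1!/[(f+b)!\,k!]$ ways. The successive slopes of $t$ on $(0,\theta)$ are $f+b,\dots,N_1-k$. Including the Jacobian, we obtain

$$\binom{N_1}{k}\frac1{f+b}\,\frac{dx_*}{x_*}\prod_{v\ \rm middle}\frac{dx_v}{x_v}.$$

*The floor.* In routes 2 and 3 the $f$ choices of $i_0$ cancel the factor $1/(f+b)$, and $n=N$.

In route 4 the negative heights integrate to $N^{-(f+b)}$. Send each man of $S$ to his wife in $\mathcal M$, and each other low man to his wife in $\mathcal M'$. This places $f+b$ balls in $N$ boxes with $g$ collisions. Exactly $f$ balls share a box, and one of these, $i_0$, is marked. By symmetry, the factor $1/(f+b)$ lets us take the marked ball to be the last one. The sum is therefore $\mathbb P(T'=f+b,\,F'=f)$, and $n=N+g-(f+b)$ women remain.

*The wives.* The wives of $i_0$ and of the middle men can be chosen in $n!/(r-1)!$ ways. For each vertex put $y_v=e^{-t(z_{j_v})}$. For $y_v>x_*$, a suitor in a vertex $u$ with $x_u>y_v$ has weight $m_u\,dy_v/a(y_v)$. In route 2 a wife in the top has weight $x_*$.

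In routes 3 and 4 we may have $y_v<x_*$, where $t$ has slope $N$. Put $\omega=k/N$. A suitor in the top then has weight $\omega\,dy_v$, and a suitor in $u$ has weight $m_u\,dy_v/N=(1-\omega)m_u\,dy_v/\bar a$. In every case the weight is $x_v$ times the probability of the corresponding draw in Section III A. These factors $x_v$ cancel those in the Jacobian.

*The spare women.* In route 2 we have $k=0$ and $r=g$, and the spare women contribute $x_*^{r-1}$. In routes 3 and 4, counting the defects of $\mathcal M'$ gives $k=r-g$. Each spare woman contributes $\int_\theta^\infty e^{-t(z)}dz=x_*/N$, and these women are mapped onto the top. The number of such surjections, times $\binom NkN^{-(r-1)}$, is the probability that $r-1$ balls occupy exactly $k$ boxes. This equals $\mathbb P(T=r)/\omega$.

The product of the four factors is the probability of the parameters in Theorem 2, multiplied by

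$$\left[\frac{n!}{(r-1)!}\,x_*^{r-1}dx_*\prod_{v\ \rm middle} dx_v\right]\frac{\mathbf 1\{\text{no cycle}\}}{\omega x_*}\prod_v\mathbb P(\text{draw of }v).$$

The bracket is the law of the ordered levels. By Lemma 1 with $d=0$, the rest is the law of the forest. This proves Theorem 2 for routes 2–4.

For route 1, take the last step of route 2 with $N_1=N-g+1$ men, so that $f=1$. Delete any man $i$ from $\mathcal M'$ and follow the arrows from $i$, giving each wife to her suitor. The result uses only tight pairs and leaves only women of height $\theta$ single. It is therefore the cheapest matching of the other men. Putting $i$ back causes as many divorces as his depth. By symmetry the newcomer is a uniformly chosen man. ∎

Two small cases can be checked by hand.

- For $N=2$ in route 2, the theorem gives $\mathbb P(D_1=1)=\frac12\mathbb E(1-x_*/x_1)=\frac14$. This is the probability that the optimum avoids the cheapest pair.
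- For $N=3$ in route 4, a step occurs when $T=T'=2$, which has probability $\frac19$. Directly, each of the nine covers by two stars is optimal at $\theta=0$ with probability $3^{-4}\cdot3^{-4}$ multiplied by a factor 9, as follows. Its four pairs must each be cheapest for their monogamous end, and each of the four pairs joining the monogamous persons must cost more than the two pairs it would replace. The second condition implies the first, except for the central pair, which imposes no condition. The probability is thus $(\mathbb E e^{-2\ell})^4=\frac1{81}$ for each cover.

## IV. Large groups

We write $q=g/N$. An event has *overwhelming probability* if it fails with probability smaller than any power of $N$. Since $D_g\le N+2$, such failures can be ignored.

### A. A random walk

Fix the levels. Define a walk $X_0,X_1,\dots$ on the vertices, starting at the source, or at a uniform vertex in route 1. At $u$ it draws $y$ uniformly from $(0,x_u)$ and moves to a vertex $v$ with $x_v>y$, chosen with probability $m_v/a(y)$. If $y<x_*$, the position it leaves is *marked* with probability $\omega$.

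Let $\zeta$ be the index of the first marked position. By Wilson's algorithm [11], the path in the forest from $X_0$ to its root is distributed as the loop erasure of $X_0,\dots,X_\zeta$. Each position is marked with probability at least $\omega x_*$, so $\mathbb E\zeta\le1/(\omega x_*)$.

The kernels of the free walk and of the walk stopped at $\zeta$ are

$$K(u,v)=\frac{m_v}{x_u}\int_0^{\min(x_u,x_v)}\frac{dy}{a(y)},\qquad K_0(u,v)=K(u,v)-\frac{\omega x_*m_v}{x_u\bar a}. \tag{9}$$

Both are reversible for $\pi(v)=m_vx_v/Z$, where $Z=\sum_vm_vx_v$. Let $\mathcal F_j$ record the positions and marks up to index $j$. Then

$$K(u,v)\ge\frac{Z}{\bar a}\,\pi(v),\qquad \mathbb P(X_{j+1}=v\mid\mathcal F_j)\le\kappa m_v,\quad \kappa=\frac\Theta{1-x_*}. \tag{10}$$

The first bound follows from $a\le\bar a$. For the second, note that $1/a$ is increasing, and that $y$, marked or not, is stochastically smaller than a uniform variable on $(x_*,1)$.

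The spacings of the logarithms of uniform numbers are exponential. Averaging over the levels therefore gives

$$\mathbb E\,\Theta=\sum_{v=0}^{n-r}\frac1{(n-v)(f+b+v)}=O\!\left(\frac{\ln n}n\right). \tag{11}$$

### B. Few defects

**Lemma 2.** *Let $f,b,r\le n^{0.9}$ and $\sigma=f+\omega r$, and put*

$$\Lambda(d)=\frac{2\sigma d}n+\frac{2d^2}{3n}.$$

*Let $D$ be the depth of the source or, if $f=1$, of a uniform vertex. With $\varepsilon=1/200$, and uniformly in the parameters and in $d$,*

$$\mathbb P(D\ge d)=e^{-\Lambda(d)}+O(n^{-\varepsilon}),\qquad \mathbb ED=(1+O(n^{-\varepsilon}))\int_0^\infty e^{-\Lambda(t)}dt. \tag{12}$$

The proof is in the Appendix. To apply it we need $\sigma$. Let $q\le q_0$, where $q_0$ is a small constant. Up to time $T$, ball $i$ collides with conditional probability between $(i-1-g)/N$ and $(i-1)/N$. It lands in a box that is already shared with probability at most $g/N$, and $2g-F$ counts these events. Chernoff bounds show that, with overwhelming probability, both $T^2/2N$ and $F/2$ equal $g+O(g\sqrt q+N^{1/3})$.

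In routes 3 and 4 we have $\omega r=T(T-g)/N$. Hence in all four routes

$$\sigma=cg+O(g\sqrt q+N^{1/3}). \tag{13}$$

This is the count of loose ends from Section II.

For $g\le N^{2/3}$ the error in (13) is $O(N^{-1/6})(g+\sqrt N)$. Moreover $f$, $b$, $r$ and $N-n$ are $O(N^{5/6})$. Lemma 2 now gives (5), and also

$$\mathbb ED_g=(1+O(N^{-\varepsilon}))\int_0^\infty e^{-2cgt/N-2t^2/3N}dt\qquad(g\le N^{2/3}). \tag{14}$$

### C. Many defects

Suppose first that $q>q_0$. With overwhelming probability $x_*\ge q_0/2$ and $\omega\ge q_0/4$. Indeed, a smaller $\omega$ would require $g$ collisions among at most $5g/4$ balls, each colliding with probability at most $q_0/4$. So $\mathbb ED_g=O(1)$, which is (6) in this range.

For the other values of $q$ we compute at fixed levels. Let $D$ be the length of the loop erasure. Put $L=\zeta$ in route 1. In the other routes, let $L$ be the number of steps between the last visit to the source and $\zeta$. Then $D\le L\le\zeta$, and $D=L$ unless a vertex of mass 1 is visited twice. Summing over the times of the two visits, with $p=\omega x_*$, we find

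$$0\le\mathbb E(L-D)\le\kappa\sum_{j\ge1}j(1-p)^j\left(j+\frac1p\right)\le\frac{3\kappa}{p^3}. \tag{15}$$

The mean of $L$ follows from the Green function $G=(1-K_0)^{-1}$. In route 1 the walk stops almost surely, so $\sum_uG(v,u)\,x_*/x_u=1$. Reversibility turns this into $\sum_uG(u,v)=x_v/x_*$. Hence

$$\mathbb EL=\frac Z{\bar a x_*}-1\qquad\text{(route 1)}. \tag{16}$$

For the other routes put

$$H(x)=\frac{1-\omega}{\omega x_*\bar a}+\int_{x_*}^x\frac{dy}{y^2a(y)},\qquad \varphi(u)=\delta_{u0}+fH(x_u).$$

For $y\ge x_*$ we have $\sum_{x_v>y}m_v[H(x_v)-H(y)]=\int_y^1aH'=1/y-1$. The mass average of $\varphi$ over the vertices above level $y$ is therefore $f[H+1/(ya)]=f\,(yH)'$. It follows that

$$K_0\varphi(u)=\frac f{x_u}\Big[x_uH(x_u)-x_*H(x_*)+(1-\omega)\big(x_*H(x_*)+1/\bar a\big)\Big]=fH(x_u).$$

So $G(u,0)=\varphi(u)$, and by reversibility $G(0,v)=x_vH(x_v)$ for $v\ne0$. A visit to $v$ counts towards $L$ if the source is not visited afterwards, which has probability $1-G(v,0)/G(0,0)$. Thus

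$$\mathbb EL=\sum_{v\ne0}x_vH(x_v)\,\frac{1+fH(1)-fH(x_v)}{1+fH(1)}\qquad\text{(routes 2–4)}. \tag{17}$$

Now let $N^{2/3}\le g\le q_0N$. With overwhelming probability, eq. (13) holds, the number of uniforms below $y$ is $ny+O(\sqrt N\ln N)$ for all $y$, and $x_*=(r/n)(1+O(g^{-1/2}\ln N))$. On this event $n$, $\bar a$ and $2Z$ are all $N(1+O(\sqrt q))$, and

$$f+\omega x_*\bar a=cg\,(1+O(\sqrt q)).$$

By (11), the bound (15) averages to $O(q^{-3}N^{-1}\ln N)$, which is $O(q^{-1/2})$. For route 1, eq. (6) now follows from (16).

For routes 2–4 put $H^*=1/(\omega x_*\bar a)$. Both $f$ and $1/H^*$ are of order $g$, and

$$H(x)-H^*=-\frac1{\bar ax}+\int_{x_*}^x\frac{\bar a-a(y)}{y^2a(y)\,\bar a}\,dy.$$

In the integral, $y\ge q/2$, the numerator is $O(Ny)$, and $a(y)$ is at least a constant times $N(q+1-y)$. So the integral is $O(N^{-1}\ln(1/q))$. Each term of (17) therefore equals $x_vH^*/(1+fH^*)$, with a relative error $O(q/x_v+q\ln(1/q))$. Summing,

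$$\mathbb EL=\frac{Z-f}{f+\omega x_*\bar a}\big(1+O(q\ln(1/q))\big)=\frac1{2cq}+O(q^{-1/2}).$$

This completes the proof of (6).

In routes 1 and 2 we can also take $N\to\infty$ at fixed $0<q<1$. The error (15) vanishes and the levels become uniform on $(q,1)$. In route 1, eq. (16) gives

$$\mathbb ED_g\to\delta_1(q)=\frac{1-q}{2q}.$$

In route 2 we have $a(y)/N\to1+q-y$. Put

$$\lambda=\ln\frac1q,\qquad Q=1+q+q\lambda,\qquad \psi(x)=\frac{1+q}x-\ln\frac x{1+q-x}.$$

Then $fH(x)\to(Q-q\psi(x))/(1+q)^2$ and $1+fH(1)\to2Q/(1+q)^2$. So (17) tends to

$$\delta_2(q)=\frac{\int_q^1x\,(Q^2-q^2\psi^2)\,dx}{2qQ(1+q)^2}=\frac{(1-q)Q}{4q(1+q)}-\frac{q(\lambda+J)}{2Q},\qquad J=\int_0^\lambda\frac{t^2\,dt}{4\cosh^2(t/2)}. \tag{18}$$

The last step uses the symmetry $x\to1+q-x$ and the substitution $t=\ln[x/(1+q-x)]$.

### D. The total number of divorces

Let $g_0=\lfloor N^{2/3}\rfloor$. The integral in (14) decreases with $g$ and is $O(\sqrt N)$. We may therefore replace its sum over $g\le g_0$ by an integral:

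$$\sum_{g\le g_0}\mathbb ED_g=\frac N{2c}\int_0^\infty\frac{1-e^{-2cg_0t/N}}t\,e^{-2t^2/3N}dt+o(N).$$

As $\beta/\alpha^2\to0$, we have $\int_0^\infty(1-e^{-\alpha t})e^{-\beta t^2}dt/t=\ln(\alpha/\sqrt\beta)+\gamma_E/2+o(1)$. Adding the terms with $g>g_0$ gives

$$\mathbb E\,\mathcal D=\frac N{4c}\left[\ln(6c^2N)+\gamma_E\right]+\sum_{g_0<g\le N}\left(\mathbb ED_g-\frac N{2cg}\right)+o(N).$$

By (6) the summand is $O(q^{-1/2})$, so the sum is $O(N)$. This proves (2).

For $c=1,2$ the same bound allows dominated convergence. The sum, divided by $N$, tends to $\int_0^1[\delta_c(q)-1/(2cq)]\,dq$. For $c=1$ this is $-\frac12$. For $c=2$, the identity $\int_0^1\lambda\,\frac{1-q}{1+q}\,dq=\frac{\pi^2}6-1$ shows that it is $\frac{\pi^2}{24}-\frac12-\frac I2$, where

$$I=\int_0^1\frac{q\,(\lambda+J)}{1+q+q\lambda}\,dq. \tag{19}$$

This gives (3) and (4), and Theorem 1 is proved. ∎

## V. Discussion

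We have followed the ground state of the marriage problem along four routes with the same end point. The mean number of divorces per person diverges logarithmically on each of them, with a coefficient that depends on the route. To leading order, a society that reaches monogamy from polygamy has half as many divorces as one that reaches it from celibacy. The reason is that a bigamist offers two places where a chain of exchanges can end, and a bachelor offers one.

The logarithm comes from the range $\sqrt N\ll g\ll N$, where almost everybody already has exactly one partner. Within this range, each halving of the number of defects costs about $(N\ln2)/2c$ divorces. A surplus of women removes the divergence. With a fixed ratio $\nu>1$ of women to men, the formula for $\delta_1$ says that a newcomer causes $1/[2(\nu-1)]$ divorces on average in the large-$N$ limit.

Routes 1 and 2 are also the two standard forms of the shortest augmenting path algorithm for the assignment problem. Eqs. (3) and (4) give their mean numbers of reassignments on exponential matrices.

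Several points remain open. Theorem 2 describes one step at a time, so we have obtained the mean of $\mathcal D$ but not its fluctuations. The terms of order $N$ in routes 3 and 4 have not been evaluated. Finally, the factorization in Section III C uses exponential costs. We make no claim for the cost densities of Ref. [1] that vanish or diverge at zero.

## Appendix: The depth for few defects

We prove Lemma 2. Put

$$d_0=\frac n{\sigma+\sqrt n},\qquad w=\lceil\ln^2n\rceil,\qquad d_1=\lceil wd_0\rceil.$$

Then $n^{0.1}/3\le d_0\le\sqrt n$, and $\int_0^\infty e^{-\Lambda}$ is of order $d_0$.

Let $\mathcal A_d$ be the event that $X_0,\dots,X_d$ are distinct and $X_0,\dots,X_{d-1}$ are unmarked. At fixed levels, Lemma 1 gives

$$\mathbb P(D\ge d)=\mathbb E\big[\mathbf 1_{\mathcal A_d}\,R(X_0,\dots,X_d)\big]. \tag{A1}$$

*The tail.* The event $\mathcal A_{d_1}$ has probability smaller than any power of $n$. There are three cases.

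- If $\sigma\ge\sqrt n$ and $f\ge\sigma/2$, the walk starts at the source. By (10), each step returns there with probability at least $f/\bar a$.
- If $\sigma\ge\sqrt n$ and $\omega r\ge\sigma/2$, then $x_*\ge r/2n$ with overwhelming probability. Each position is then marked with probability at least $\sigma/4n$.
- If $\sigma<\sqrt n$, we use that $Z\ge\bar a/3$ with overwhelming probability. By (10), each step can be realized, with probability $1/3$, as a fresh sample from $\pi$. With overwhelming probability there are at least $d_1/6$ such samples. The chance that $j$ samples are distinct is at most $e^{-j(j-1)/2\bar a}$, since the uniform law maximizes it.

Also $R\le1/x_*$ and $\mathbb P(x_*<n^{-6})\le n^{-5}$. Hence $\mathbb P(D\ge d_1)=O(n^{-5})$. Since $D\le2n$, it suffices to treat $d\le d_1$.

*Typical levels.* Put $Z'=\sum_vm_v/x_v$. Its mean is at most $f+b+\sum_{i=2}^nn/(i-1)=O(n\ln n)$. We use this, eq. (11), and the inequalities of Markov, Chebyshev and Hoeffding. Outside an event of probability $O(n^{-0.01}\ln n)$,

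$$\Theta\le n^{-0.99},\qquad Z'\le n^{1.01},\qquad |nx_*-r|\le n^{0.01}\sqrt r,$$

$$Z=\frac n2+O(n^{0.9}),\qquad \sum_{v\ne0}x_v^2=\frac n3+O(n^{0.9}).$$

Fix such levels. Then $\kappa=O(n^{-0.99})$. Since $\omega\sqrt r\le\sqrt\sigma\le n^{3/4}/d_0$, we also have $\omega x_*=\omega r/n+O(n^{-0.24}/d_0)$.

*Removing $R$.* For $d\ge1$, reversibility and (10) give $K^d(u,v)\le\kappa m_vx_v/x_u$. For either starting rule, $\mathbb E(1/x_{X_0})\le Z'/\bar a$. By (7),

$$0\le\mathbb E\big[\mathbf 1_{\mathcal A_d}(R-1)\big]\le(f+d_1)\,\Theta\,\kappa\,Z'^2/\bar a=O(n^{-0.06}). \tag{A2}$$

*The first accident.* Say that an accident occurs at time $j$ if $X_j$ is marked or repeats an earlier position. By (10), for $1\le j\le d_1$ its probability given $\mathcal F_{j-1}$ is at most

$$\rho=\kappa\,(\omega x_*Z'+f+d_1)=O(n^{0.02}/d_0).$$

The same bound holds at time 0. Let $p_d$ be the probability of no accident up to time $d$. Then $0\le\mathbb P(\mathcal A_d)-p_d\le\rho$.

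For $w\le d\le d_1$, put $V=\{X_0,\dots,X_{d-w}\}$. Let $\mathcal B$ be the event that no accident occurs up to time $d-w$, and that $X_d$ is marked or lies in $V$. It differs from the event that the first accident occurs at time $d$ in only two ways. Either there is an accident at $d$ and another in $(d-w,d)$, or $X_d$ repeats one of the last $w$ positions and that position has mass 1. Hence

$$p_{d-1}-p_d=\mathbb P(\mathcal B)+O(w\rho^2+w\kappa).$$

By (10), the law of $X_d$ given $\mathcal F_{d-w}$ is within $(2/3)^{w-1}$ of $\pi$ in total variation. Under $\pi$ a mark has probability $\omega x_*\bar a/Z$. If there has been no accident up to time $d-w$, then

$$Z\,\pi(V)=f+O(1)+\sum_{j=1}^{d-w}\chi(X_j),\qquad \chi(v)=x_v\mathbf 1\{v\ne0\}.$$

The function $\chi$ is bounded by 1 and has $\pi$-mean $\frac23+O(n^{-0.1})$. By geometric mixing, the sum differs from $d-w$ times this mean by $O(\sqrt d)$ in $L^2$. Finally, $p_{d-w}-p_{d-1}\le w\rho$ and $\Lambda'(d)=O(w/d_0)$. Collecting the errors gives

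$$p_d=\left(1-\frac{2\sigma}n-\frac{4d}{3n}\right)p_{d-1}+O(n^{-0.05}/d_0).$$

The bracket is $1-\Lambda'(d)$, and $p_d=1-O(w\rho)$ for $d<w$. Iterating, we obtain $p_d=e^{-\Lambda(d)}+O(n^{-0.04})$ for all $d\le d_1$.

Now combine this with (A1) and (A2), and average over the levels. The result is

$$\mathbb P(D\ge d)=e^{-\Lambda(d)}+O(n^{-0.01}\ln n).$$

Summing over $d\le d_1$ gives $\mathbb ED=\int_0^\infty e^{-\Lambda}+O(1+d_0n^{-0.01}\ln^3n)$. This proves (12). ∎

## References

[1] Th. M. Nieuwenhuizen, *The marriage problem and the fate of bachelors*, arXiv:cond-mat/9710077.

[2] M. Mézard and G. Parisi, J. Physique Lett. **46**, L771 (1985).

[3] D. Aldous, Random Struct. Algorithms **18**, 381 (2001).

[4] S. Linusson and J. Wästlund, Probab. Theory Relat. Fields **128**, 419 (2004); C. Nair, B. Prabhakar and M. Sharma, Random Struct. Algorithms **27**, 413 (2005).

[5] M. Hessler and J. Wästlund, *Edge cover and polymatroid flow problems*, Electron. J. Probab. **15**, 2200 (2010).

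[6] A. Bernstein, J. Holm and E. Rotenberg, *Online bipartite matching with amortized $O(\log^2n)$ replacements*, J. ACM **66** (2019).

[7] G. Mordant, *A central limit theorem for the random assignment problem*, arXiv:2608.05123.

[8] S. Caracciolo, G. Sicuro and A. Sportiello, *Spanning trees in the assignment problem: two theorems and two conjectures*, arXiv:2608.22308.

[9] I. D'Ambrosio, *Exact asymmetric TSP in polynomial expected time*, arXiv:2612.33861.

[10] J. Pitman, *Coalescent random forests*, J. Combin. Theory A **85**, 165 (1999).

[11] D. B. Wilson, *Generating random spanning trees more quickly than the cover time*, Proc. 28th ACM STOC, 296 (1996).

[12] Y. Peres and D. Revelle, *Scaling limits of the uniform spanning tree and loop-erased random walk on finite graphs*, arXiv:math/0410430.
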